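# On model selection in the *sup*-norm for bounded orthonormal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear combination of $N$ uniformly bounded orthonormal functions is observed in white noise of level $\sigma$. Its *sup*-norm is assumed to be controlled by its values at polynomially many points. Take any family of classes closed under shrinking and sign changes of the coefficients, with no convexity or nesting required. We show that the risks which any estimator guarantees on these classes are also guaranteed by a data-driven linear filter, up to a factor $O(\sqrt{\log N})$ and a remainder $O(\sigma/N^2)$. For trigonometric polynomials with at most $N^\alpha$ non-zero coefficients in unknown positions, $1/2<\alpha\le1$, we find the exact asymptotics of the minimax risk and attain it without knowing $\alpha$.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is to be estimated from the observation

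$$dY(t)=f(t)\,dt+\sigma\,db(t), \tag{1}$$

with a standard Wiener process $b$ and a known $\sigma>0$. Errors are measured in the norm $\|g\|_\infty=\sup_t|g(t)|$. The maximal and the minimax risk over a class $\mathcal F$ are

$$R(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|_\infty,\qquad R(\mathcal F)=\inf_{\tilde f}R(\tilde f,\mathcal F).$$

Korostelev (1993) and Donoho (1994) found the exact asymptotics of $R(\mathcal F)$ for Hölder classes. Golubev, Lepski and Levit (2001) considered functions whose coefficients, in a bounded basis of trigonometric type, have a negligible absolute sum beyond an unknown index $W$. When $W$ is known within a constant factor, their projection estimator, selected by the method of Lepski (1991), attains the asymptotic minimax risk $\sigma D(W)$, where $D(x)=\sqrt{2x\log x}$. The candidate spectra $\{1,\dots,W\}$ in that problem are nested and few.

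These authors point to the progress of model selection under the $\mathbf L_2$-losses. There the spectra may be arbitrary. One assigns weights $L(S)$ with $\sum e^{-L(S)}\le1$, and a spectrum $S$ costs about $\sigma^2(|S|+L(S))$ in squared risk (Barron, Birgé and Massart (1999)). We ask what replaces this rule in the *sup*-norm, and whether any other method of estimation can do much better than selection.

General selection rules that apply to the *sup*-norm are available; see Goldenshluger and Lepski (2009) and, for densities, Maillard (2025). The general optimality results known to us concern unions of $J$ convex classes. They are due to Cai and Low (2004) for linear functionals and to Juditsky and Nemirovski (2021) for arbitrary seminorms, and they lose a factor $\sqrt{\log J}$ in the noise level. In model selection $J$ is often exponential in the dimension, so this factor is a power of the dimension. Sharper results exist for particular families, such as sparse vectors at a single point (Collier, Comminges and Tsybakov (2017)) and the detection problems of Addario-Berry, Broutin, Devroye and Lugosi (2010).

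Our main result removes the dependence on $J$. We work with $N$ uniformly bounded orthonormal functions satisfying a discretization condition, and with classes closed under shrinking and sign changes of the coefficients. Up to a remainder $O(\sigma/N^2)$, *every* estimator is matched on all such classes at once by selection among linear filters, within a factor $O(\sqrt{\log N})$. Selection among projection estimators matches it within $O(\log^2N)$. The rule replacing $|S|+L(S)$ is a covering rule: cover $S$ by blocks $B$ and pay $\sigma\sum_B\sqrt{|B|L(B)}$. The blocks may be much larger than $S$.

These general statements do not give exact constants. We obtain one for the family of all spectra of size $N^\alpha$ in the trigonometric system, when $1/2<\alpha\le1$. The minimax risk is then asymptotic to

$$\frac{1+\sqrt{2\alpha-1}}2\,\sigma D(N),$$

and a single estimator attains it for all these $\alpha$. For the corresponding $\mathbf L_2$ constant see Donoho, Johnstone, Hoch and Stern (1992).

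## 2 Main results

Let $\varphi_1,\dots,\varphi_N$, $N\ge3$, be orthonormal in $\mathbf L_2(0,1)$. Write $f_\theta=\sum_k\theta_k\varphi_k$ and $\ell=\log N$. We assume that for some positive constants $M$ and $A$:

- for all $k$ and $t$,
$$|\varphi_k(t)|\le M; \tag{2}$$
- there is a set $T\subset[0,1]$ of at most $N^A$ points such that for all $\theta$,
$$\|f_\theta\|_\infty\le2\max_{t\in T}|f_\theta(t)|. \tag{3}$$

The *trigonometric system* consists of $1$, $\sqrt2\cos2\pi kt$, $\sqrt2\sin2\pi kt$, $1\le k\le n$, with $N=2n+1$. It satisfies (2) and (3) with $M=\sqrt2$ and $A=3$. Indeed, by Bernstein's inequality for derivatives, $4N$ equidistant points can serve as $T$.

We take $f=f_\theta$ in (1) and identify classes of functions with sets of coefficients. The statistics

$$Y_k=\int_0^1\varphi_k\,dY=\theta_k+\sigma\xi_k$$

are sufficient, and $\xi$ is a standard normal vector. Estimators may be randomized. For $f$ outside the span of the system, our upper bounds hold after adding the *sup*-norm distance from $f$ to its orthogonal projection.

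Absolute values, minima and inequalities for vectors are understood coordinatewise. A class $\Theta$ is called *solid* if $\theta\in\Theta$ and $|\theta'|\le|\theta|$ imply $\theta'\in\Theta$. Coordinate subspaces, weighted $l_q$-balls, $0<q\le\infty$, and arbitrary unions of these are solid.

A *dictionary* is a finite family of unit vectors $u_i\in\mathbf R_+^N$ with weights $L_i$ such that

$$L_i\ge\ell,\qquad \sum_ie^{-L_i}\le1,\qquad u_0=N^{-1/2}(1,\dots,1),\quad L_0=\ell.$$

Every collection $c=(c_i)$ of non-negative numbers defines a filter, an estimator and a penalty:

$$w(c)=1\wedge\sum_ic_iu_i,\qquad \widehat f_c=\sum_kw_k(c)Y_k\varphi_k,\qquad p(c)=\sum_ic_i\sqrt{L_i}.$$

The accuracy index of the dictionary is

$$\kappa(\theta)=\min_{c\ge0}\{\beta(c)+\sigma p(c)\},\qquad \beta(c)=\sum_k(1-w_k(c))|\theta_k|. \tag{4}$$

In a *block dictionary*, $u_i=|B_i|^{-1/2}\mathbf 1_{B_i}$ for some sets $B_i\subset\{1,\dots,N\}$. If we require $c_i\in\{0,|B_i|^{1/2}\}$, then $\widehat f_c$ is a projection estimator, and (4) becomes

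$$\kappa^{\rm pr}(\theta)=\min_I\Big\{\sum_{k\notin\bigcup_{i\in I}B_i}|\theta_k|+\sigma\sum_{i\in I}\sqrt{|B_i|L_i}\Big\}. \tag{5}$$

The vector $u_0$ alone gives zero bias with penalty $\sqrt{N\ell}$. Both minima are therefore attained in $\mathcal C=\{c\ge0:p(c)\le\sqrt{N\ell}\}$.

To select $c$, we compare each pair of estimators through a third one, as in Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2009). Put $K=4M(3+\sqrt{2A+6})$ and

$$\Delta(c)=\max_{c'\in\mathcal C}\Big[\|\widehat f_{c+c'}-\widehat f_c\|_\infty-2K\sigma\big(p(c)+p(c')\big)\Big]_+ .$$

Let $\widehat c$ be a measurable minimizer of the continuous function $\Delta(c)+4K\sigma p(c)$ on $\mathcal C$, and let $f^*=\widehat f_{\widehat c}$. For a block dictionary, define $f^{\rm pr}$ in the same way, keeping in $\mathcal C$ only the points with $c_i\in\{0,|B_i|^{1/2}\}$.

**Theorem 1** *Assume (2) and (3). For every dictionary and every $\theta$,*

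$$\mathbf E_\theta\|f^*-f_\theta\|_\infty\le9K\kappa(\theta)+80M\sigma N^{-2}.$$

*For a block dictionary the same holds with $f^{\rm pr}$ and $\kappa^{\rm pr}$.*

The main result is the converse. For an arbitrary estimator $\tilde f$, consider its largest pointwise risk on the smallest solid class containing $\theta$:

$$r(\theta)=\sup_{|\theta'|\le|\theta|}\ \max_{t\in T}\ \mathbf E_{\theta'}|\tilde f(t)-f_{\theta'}(t)|.$$

**Theorem 2** *Assume (2) and (3), and let $\tilde f$ be any estimator.*

*(i) There is a dictionary such that, simultaneously for all $\theta\in\mathbf R^N$,*

$$\kappa(\theta)\le30M\sqrt{(A+2)\log N}\;r(\theta).$$

*(ii) There is a block dictionary such that $\kappa^{\rm pr}(\theta)\le C(\log N)^2r(\theta)$ for all $\theta$, where $C$ depends only on $M$ and $A$.*

If $\theta$ lies in a solid class $\Theta$, then $r(\theta)\le R(\tilde f,\Theta)$. The two theorems thus give the following.

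**Corollary** *Assume (2) and (3). There is $C=C(M,A)$ such that for every estimator $\tilde f$ one can choose a dictionary with*

$$R(f^*,\Theta)\le C\sqrt{\log N}\,R(\tilde f,\Theta)+C\sigma N^{-2}\quad\text{for all solid }\Theta.$$

*Moreover, for every solid $\Theta$ the quantity $\Gamma(\Theta)=\inf\sup_{\theta\in\Theta}\kappa(\theta)$, with the infimum over all dictionaries, satisfies*

$$\frac{\Gamma(\Theta)}{C\sqrt{\log N}}\le R(\Theta)\le C\big(\Gamma(\Theta)+\sigma N^{-2}\big). \tag{6}$$

**Remark 1.** Let $\Theta$ consist of all vectors supported by a member of some family $\mathcal M$ of non-empty spectra. Apply Theorems 1 and 2(ii), letting the non-zero coefficients in (5) tend to infinity. We find that $R(\Theta)$ equals, within a factor $O(\log^2N)$, the combinatorial quantity

$$\sigma\ \inf_{(B_i,L_i)}\ \max_{S\in\mathcal M}\ \min\Big\{\sum_{i\in I}\sqrt{|B_i|L_i}:\ S\subset\bigcup_{i\in I}B_i\Big\}.$$

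For example, use $u_0$ and all intervals of indices, the latter with weight $3\ell$. If the spectrum consists of bands of unknown positions and widths $W_1,W_2,\dots$, the risk of $f^{\rm pr}$ is at most $C\sigma\sqrt\ell\,\min(\sum_j\sqrt{W_j},\sqrt N)$.

**Remark 2.** The order $\sqrt{\log N}$ in Theorem 2(i) cannot be improved. In (6) it could be improved by at most a factor of order $\sqrt{\log\log N}$. Both facts are proved in Section 5. The dictionaries may be very large, and we make no claim about computing time.

We turn to exact constants. Let $\Sigma_s$ be the set of vectors with at most $s$ non-zero coordinates.

**Theorem 3** *For the trigonometric system there is an estimator $f^\circ$, depending only on $N$ and $\sigma$, such that for every fixed $\alpha\in(1/2,1]$ and $s=\lfloor N^\alpha\rfloor$,*

$$\lim_{N\to\infty}\frac{R(f^\circ,\Sigma_s)}{\sigma D(N)}=\lim_{N\to\infty}\frac{R(\Sigma_s)}{\sigma D(N)}=\frac{1+\sqrt{2\alpha-1}}2 .$$

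Thus $f^\circ$, which is constructed in Section 4, is adaptive asymptotically minimax on a scale of non-convex classes. For $\alpha\le1/2$ we do not determine the exact constant.

## 3 Auxiliary results

The first two lemmas are the heart of Theorem 2. They show that if a statistic responds strongly to a signal $z$, then $|z|$ correlates with a vector from a short list. Fixing a few indices of a non-negative array is a device that appears in polynomial optimization; compare Barak, Kelner and Steurer (2014).

**Lemma 1** *Let $a=(a_{k_1\dots k_d})$, $1\le k_j\le N$, be a non-negative array with Euclidean norm $\|a\|_2$. There is a set $U$ of at most $1+N+\dots+N^{d-1}$ non-negative unit vectors such that for all $x\in\mathbf R^N_+$,*

$$\sum a_{k_1\dots k_d}x_{k_1}\cdots x_{k_d}\le\|a\|_2\max_{u\in U}\langle u,x\rangle^d .$$

**Proof.** The case $a=0$ is trivial. For $d=1$ take $u=a/\|a\|_2$. For $d>1$ let $a^{(k)}$ be the array obtained by fixing $k_1=k$. Let $U$ consist of the sets given by induction for $a^{(1)},\dots,a^{(N)}$, together with the unit vector $u^*=(\|a^{(k)}\|_2/\|a\|_2)_{k\le N}$. Put $m=\max_U\langle u,x\rangle$. Since $x\ge0$, the sum is at most

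$$\sum_kx_k\|a^{(k)}\|_2\,m^{d-1}=\|a\|_2\langle u^*,x\rangle m^{d-1}\le\|a\|_2m^d.\qquad\square$$

**Lemma 2** *Let $\mathbf EG^2(\xi)<\infty$. There are sets $U_1,\dots,U_N$ of non-negative unit vectors, $|U_d|\le N^d$, such that*

$$|\mathbf EG(z+\xi)|\le\big(2\,\mathbf EG^2(\xi)\big)^{1/2}$$

*for every $z$ satisfying $\|z\|_2^2\le N/6$ and $\langle u,|z|\rangle^2\le d/6$ for all $u\in U_d$, $d\le N$.*

**Proof.** Let $H_\nu$, $\nu\in\mathbf Z_+^N$, be the orthonormal Hermite polynomials, and let $g_\nu=\mathbf EG(\xi)H_\nu(\xi)$. The likelihood ratio $\exp(\langle z,\xi\rangle-\|z\|_2^2/2)$ has the $\mathbf L_2$ expansion $\sum_\nu z^\nu H_\nu(\xi)/\sqrt{\nu!}$. Hence

$$\mathbf EG(z+\xi)=\sum_{d\ge0}P_d(z),\qquad P_d(z)=\sum_{\nu_1+\dots+\nu_N=d}\frac{g_\nu z^\nu}{\sqrt{\nu!}}.$$

Let $\gamma_d^2$ be the sum of $g_\nu^2$ over the multi-indices of degree $d$. Then $\sum_d\gamma_d^2=\mathbf EG^2(\xi)$.

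For $d\ge1$ put $a_{k_1\dots k_d}=|g_\nu|\sqrt{\nu!/d!}$, where $\nu_k$ counts the occurrences of $k$ among $k_1,\dots,k_d$. Each $\nu$ arises from $d!/\nu!$ sequences. Therefore $\|a\|_2=\gamma_d$ and

$$|P_d(z)|\le\frac1{\sqrt{d!}}\sum a_{k_1\dots k_d}|z_{k_1}|\cdots|z_{k_d}|.$$

For $d\le N$ let $U_d$ be the set from Lemma 1. The last sum is then at most $\gamma_d(d/6)^{d/2}$. For $d>N$ the same bound follows from the Cauchy–Schwarz inequality, because $\|z\|_2^2\le d/6$.

Since $d^d\le e^dd!$, we get $|P_d(z)|\le\gamma_d2^{-d/2}$, which also holds for $d=0$. One more application of the Cauchy–Schwarz inequality completes the proof. $\square$

Next we need two standard facts about bounded separable centered Gaussian processes (Adler and Taylor (2007), Ch. 2).

- *Sudakov–Fernique inequality.* If $\mathbf E(X_v-X_{v'})^2\le\mathbf E(X'_v-X'_{v'})^2$ for all $v,v'$, then $\mathbf E\sup X\le\mathbf E\sup X'$.
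- *Concentration.* If all variances are at most $V$, then $\mathbf P\{\sup X>\mathbf E\sup X+x\}\le e^{-x^2/(2V)}$ for $x>0$.

**Lemma 3** *Assume (2) and (3). For any dictionary let $\eta_c=\sum_kw_k(c)\xi_k\varphi_k$ and*

$$Z=\sup\big\{[\|\eta_c\|_\infty-Kp(c)]_+:\ c\ge0,\ p(c)\le2\sqrt{N\ell}\big\}.$$

*Then $\mathbf EZ\le16MN^{-2}$.*

**Proof.** For $\rho>0$ let $\mathcal V_\rho=\{\sum c_iu_i:c\ge0,\ p(c)\le\rho\}$. Since $L_i\ge1$, we have $\sum_ie^{-x^2L_i/2}\le e^{1-x^2/2}$ for $x\ge\sqrt2$. Consequently

$$\mathbf E\sup_{v\in\mathcal V_\rho}\langle v,\xi\rangle=\rho\,\mathbf E\max_i\frac{\langle u_i,\xi\rangle_+}{\sqrt{L_i}}\le\rho\Big(\sqrt2+\int_{\sqrt2}^\infty e^{1-x^2/2}dx\Big)\le3\rho .$$

For fixed $t$, the map $v\mapsto((1\wedge v_k)\varphi_k(t))_{k\le N}$ is Lipschitz with constant $M$. The Sudakov–Fernique inequality gives $\mathbf E\sup_{p(c)\le\rho}\eta_c(t)\le3M\rho$, and likewise for $-\eta_c(t)$. The variances are at most $M^2\rho^2/\ell$, because $\|w(c)\|_2\le\sum c_i\le p(c)/\sqrt\ell$.

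Let $S_\rho=\sup_{p(c)\le\rho}\|\eta_c\|_\infty$. Concentration and (3) yield

$$\mathbf P\{S_\rho>2M\rho(3+x)\}\le2N^{A-x^2/2}.$$

Integrating over $x\ge\sqrt{2A+6}$, we obtain $\mathbf E[S_\rho-K\rho/2]_+\le4M\rho N^{-3}$. Finally,

$$Z\le\sum_{j\ge0}[S_{\rho_j}-K\rho_j/2]_+,\qquad\rho_j=2^{1-j}\sqrt{N\ell},$$

and $\sum_j\rho_j\le4N$. $\square$

The last lemma lets a sparse signal imitate a dense one. It uses moment matching, in the manner of Lepski, Nemirovski and Spokoiny (1999).

**Lemma 4** *Let $q\ge1$ be an integer and $\tau,\pi_0\in(0,1)$. Let $\zeta$ equal $0$ with probability $1-\pi_0$ and be uniform on $[-\tau,\tau]$ otherwise. There are $c_q,C_q>0$ with the following property. For every $|\mu|\le c_q\pi_0\tau$ there is a random variable $\vartheta$ with*

$$|\vartheta|\le\tau,\qquad\mathbf P\{\vartheta\ne0\}=\pi_0,\qquad\mathbf E\vartheta=\mu,$$

*such that the laws of $\vartheta+\xi_1$ and $\mu+\zeta+\xi_1$ differ by at most $C_q\tau^{q+1}$ in total variation. Here $\xi_1$ is an independent standard normal variable.*

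**Proof.** Take $c_q\le1$. The numbers $m_j=\tau^{-j}(\mathbf E(\mu+\zeta)^j-\mathbf E\zeta^j)$ satisfy $m_0=0$ and $|m_j|\le2^j|\mu|/\tau$. There is a unique polynomial $Q$ of degree at most $q$ with

$$\int_{-1}^1x^jQ(x)\,dx=m_j/\pi_0,\qquad0\le j\le q.$$

It depends linearly on the right-hand sides, so $|Q|\le1/2$ on $[-1,1]$ if $c_q$ is small enough.

Let $\vartheta=0$ with probability $1-\pi_0$, and otherwise let $\vartheta/\tau$ have density $1/2+Q$ on $[-1,1]$. Then $\vartheta$ and $\mu+\zeta$ take values in $[-2\tau,2\tau]$ and have equal moments up to order $q$. Expand the shifted normal density to order $q$ in the shift. The polynomial terms have equal expectations under the two laws, and the remainders have $\mathbf L_1$-norm $O(\tau^{q+1})$. $\square$

## 4 Proofs of the Theorems

By rescaling we assume from now on that $\sigma=1$.

**Proof of Theorem 1.** Let $c,c'\in\mathcal C$. Since $0\le w(c+c')-w(c)\le1-w(c)$, the deterministic part of $\widehat f_{c+c'}-\widehat f_c$ is bounded by $M\beta(c)$. Its random part is bounded by $K(2p(c)+p(c'))+2Z$. Hence $\Delta(c)\le M\beta(c)+2Z$.

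Passing through $\widehat f_{c+\widehat c}$ and using the definition of $\widehat c$, we get

$$\|\widehat f_{\widehat c}-\widehat f_c\|_\infty\le\Delta(\widehat c)+\Delta(c)+4K\big(p(\widehat c)+p(c)\big)\le2\Delta(c)+8Kp(c).$$

Also $\|\widehat f_c-f_\theta\|_\infty\le M\beta(c)+Kp(c)+Z$. Altogether,

$$\|f^*-f_\theta\|_\infty\le3M\beta(c)+9Kp(c)+5Z.$$

Choose $c$ attaining (4) and apply Lemma 3. The argument is unchanged when $\mathcal C$ is replaced by the subset used for $f^{\rm pr}$. $\square$

**Proof of Theorem 2(i).** The index (4) is the value of a linear program: minimize $\langle|\theta|,y\rangle+p(c)$ over $y,c\ge0$ subject to $y+\sum c_iu_i\ge1$. By duality,

$$\kappa(\theta)=\max\Big\{\sum_kx_k:\ 0\le x\le|\theta|,\ \ \langle u_i,x\rangle\le\sqrt{L_i}\ \text{ for all }i\Big\}. \tag{7}$$

We may assume $r(0)<\infty$. For $t\in T$ put

$$G_t(y)=\mathbf E\big[\,|\tilde f(t)|^{1/2}\ \big|\ (Y_k)_{k\le N}=y\big].$$

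By sufficiency, $G_t$ does not depend on $\theta$. By Jensen's inequality, $\mathbf EG_t^2(\xi)\le r(0)$.

Let $U_{t,d}$ be the sets that Lemma 2 provides for $G_t$. Our dictionary consists of $u_0$ and all the vectors of these sets, those of $U_{t,d}$ having weight $(A+2)d\ell$. The weights are admissible, since

$$\frac1N+\sum_{d\ge1}N^AN^dN^{-(A+2)d}\le\frac1N+\frac1{N-1}\le1 .$$

Fix $\theta$ and let $x$ attain the maximum in (7). By (2), $\int|\varphi_k|\ge1/M$, so there is $t_0$ with $\sum x_k|\varphi_k(t_0)|\ge M^{-1}\sum x_k$. Applying (3) to $\sum x_k\,\mathrm{sign}(\varphi_k(t_0))\varphi_k$, we find $t\in T$ such that

$$\sum_kx_k|\varphi_k(t)|\ge\frac{\kappa(\theta)}{2M}.$$

Set $\Lambda=\sqrt{6(A+2)\ell}$ and $z_k=\Lambda^{-1}x_k\,\mathrm{sign}\,\varphi_k(t)$. Then $|z|\le|\theta|$. The constraints in (7) give $\langle u,|z|\rangle^2\le d/6$ for $u\in U_{t,d}$. The constraint for $u_0$ gives $\|z\|_2^2\le\|z\|_1^2\le N\ell/\Lambda^2\le N/6$. Lemma 2 therefore applies, and

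$$|f_z(t)|^{1/2}\le\mathbf E_z|\tilde f(t)|^{1/2}+\mathbf E_z|\tilde f(t)-f_z(t)|^{1/2}\le\sqrt{2r(0)}+\sqrt{r(\theta)}.$$

Since $r(0)\le r(\theta)$, we have $f_z(t)\le6r(\theta)$. Thus $\kappa(\theta)\le2M\Lambda f_z(t)\le12M\Lambda r(\theta)$, and $12\sqrt6<30$. $\square$

**Proof of Theorem 2(ii).** Start from the dictionary just constructed, and take the following blocks:

- the full set, with weight $\ell$;
- all singletons, with weight $2\ell$;
- for each $i$, the non-empty level sets $\{k:u_{ik}>h\}$, $0<h<1$, with weight $L_i+2\ell\le3L_i$.

Each $u_i$ has at most $N$ such level sets. The sum of $e^{-L}$ over all blocks is therefore at most $3/N\le1$.

Let $n_i(h)$ be the size of the level set. Since $\int_0^12hn_i(h)\,dh=1$, splitting the integral at $N^{-1/2}$ gives

$$\int_0^1\sqrt{n_i(h)}\,dh\le1+\Big(\int_{N^{-1/2}}^1\frac{dh}{2h}\Big)^{1/2}\le2\sqrt\ell .$$

Let $c$ attain (4), and put $v=\sum c_iu_i$ and $S=\{k:v_k\ge1/2\}$. Then $\sum_{k\notin S}|\theta_k|\le2\beta(c)$, and it remains to cover $S$. We may assume that $S$ is non-empty, which implies $p(c)\ge\sqrt\ell/2$.

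Independently for each $i$, draw levels $h$ from a Poisson process on $(0,1)$ with intensity $2\ell c_i$, and select the corresponding level sets. The expected sum of $\sqrt{|B|L}$ over the selected blocks is at most $4\sqrt3\,\ell^{3/2}p(c)$. An index $k\in S$ stays uncovered with probability $e^{-2\ell v_k}\le1/N$. Covering these indices by singletons adds at most $\sqrt{2\ell}\le3p(c)$ to the expected cost.

Some realization therefore gives $\kappa^{\rm pr}(\theta)\le10\,\ell^{3/2}\kappa(\theta)$. Now apply (i). $\square$

**Proof of the upper bound in Theorem 3.** Write $D=D(N)$ and $a=2\alpha-1$. All limits below are uniform in $\theta\in\Sigma_s$.

Let $\zeta$ be an auxiliary standard normal vector. The samples $Y'_k=Y_k+\sqrt{\ell-1}\,\zeta_k$ and $Y''_k=Y_k-\zeta_k/\sqrt{\ell-1}$ are independent, and

$$Y'=\theta+\sqrt\ell\,\xi',\qquad Y''=\theta+\sqrt{\ell/(\ell-1)}\,\xi''$$

with standard normal $\xi',\xi''$. The first sample will make the error negligible on all but $N^{a+o(1)}$ of the intervals $I_i=[(i-1)/N,i/N]$. The second will handle the remaining intervals.

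*Step 1: large coefficients.* Put $\widehat\theta_k=Y_k'\mathbf 1\{|Y_k'|>2\ell\}$ and $g=f_{\theta-\widehat\theta}$. With probability tending to one, $\max_k|\xi_k'|\le2\sqrt\ell$. On this event $\|\theta-\widehat\theta\|_1\le4\ell s$.

*Step 2: a pilot estimator.* This step combines Maurey's sampling argument (Pisier (1981)) with comparisons in the spirit of Yatracos (1985). For $1\le m\le N^2$ let

$$\mathcal N_m=\Big\{\sqrt{N/(m\ell)}\,(\chi_1+\dots+\chi_m):\ \chi_j\in\{0,\pm\varphi_1,\dots,\pm\varphi_N\}\Big\}.$$

Put $\delta=6\sqrt N$ and $m_*=\lceil16\ell^3s^2/N\rceil=N^{a+o(1)}$. On the event of Step 1 we have $\|\theta-\widehat\theta\|_1\le B:=\sqrt{m_*N/\ell}$. Hence there are independent $\chi_j$ as above with $\mathbf E\chi_j=g/B$.

By Hoeffding's inequality, $(B/m_*)\sum_{j\le m_*}\chi_j(t)$ deviates from $g(t)$ by more than $3\sqrt N$ with probability at most $2N^{-9/4}$. Use (3) with $4N$ points. For large $N$ there is thus $h_*\in\mathcal N_{m_*}$ with $\|g-h_*\|_\infty\le\delta$.

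For $h\in\mathcal N_j$ and $h'\in\mathcal N_m$, $j\le m$, define

$$\psi_{hh'}=\mathrm{sign}(h-h')\,\mathbf 1\{|h-h'|>3\delta\},\qquad e_{hh'}=\int|\psi_{hh'}|.$$

For each $m$ there are at most $m(2N+1)^{2m}$ such pairs. The normal variable $\int f_{\xi'}\psi_{hh'}$ has variance at most $e_{hh'}$. So, with probability tending to one, for all $m$ and all pairs,

$$\sqrt\ell\,\Big|\int f_{\xi'}\psi_{hh'}\Big|\le4\ell\sqrt{me_{hh'}}. \tag{8}$$

Call $h\in\mathcal N_j$ acceptable if, for all $m\ge j$ and $h'\in\mathcal N_m$,

$$\Big|\int(f_{Y'-\widehat\theta}-h)\psi_{hh'}\Big|\le\delta e_{hh'}+4\ell\sqrt{me_{hh'}} .$$

Let $\widehat h$ be an acceptable function with the smallest $j$, or $0$ if there is none. This rule does not use $\alpha$.

Since $f_{Y'-\widehat\theta}=g+\sqrt\ell f_{\xi'}$, the function $h_*$ is acceptable on the above events. Hence $\widehat h$ has passed the comparison with $h_*$. Writing $\psi$ and $e$ for this pair, and using (8) once more, we obtain

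$$\int(\widehat h-h_*)\psi\le2\delta e+8\ell\sqrt{m_*e}.$$

It follows that

$$\int\big[|\widehat h-h_*|-3\delta\big]_+\le8\ell\sqrt{m_*e}-\delta e\le16\ell^2m_*/\delta .$$

The residual $v=g-\widehat h$ can therefore be written as $v_1+v_2$, where $\|v_1\|_\infty\le4\delta$ and $\int|v_2|\le16\ell^2m_*/\delta$.

Let $V$ be the de la Vallée Poussin kernel. It has degree at most $N$, satisfies $\int|V|\le3$, and reproduces polynomials of degree $n$. Then $|v|=|V*v|\le12\delta+|P|$, where $P=V*v_2$. Bernstein's inequality $\int|P'|\le2\pi N\int|P|$ gives

$$\sum_i\max_{I_i}|P|\le N\int|P|+\int|P'|\le CN\ell^2m_*/\delta .$$

(For these two classical facts see Zygmund (1959).) Consequently, with probability tending to one,

$$\#\{i:\ \max_{I_i}|v|>13\delta\}\le C\ell^2m_*=N^{a+o(1)}. \tag{9}$$

*Step 3: clipping.* Let $y=f_{Y''-\widehat\theta}-\widehat h=v+\eta$. The Gaussian process $\eta$ has variance $N\ell/(\ell-1)$ and is independent of $v$. Put $\varepsilon=\ell^{-1/4}$, and for a set $J$ of indices write $q(J)=\sqrt{\log(1+|J|)/\ell}$. Define

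$$\widehat J=\{i:\max_{I_i}|y|>(1+3\varepsilon)D\},\qquad\widehat\rho=\tfrac12\big(1+q(\widehat J)\big)D,$$

$$\widehat v(t)=\begin{cases}y(t),&|y(t)|>(1+3\varepsilon)D,\\ \mathrm{sign}(y(t))\,\min(|y(t)|,\widehat\rho),&\text{otherwise.}\end{cases}$$

Our estimator is $f^\circ=f_{\widehat\theta}+\widehat h+\widehat v$. Its error is $\widehat v-v$.

We have $\mathbf E\max_{I_i}|\eta|\le\mathbf E|\eta(i/N)|+\int_{I_i}\mathbf E|\eta'|\le C\sqrt N$. Concentration and the union bound show that for each non-random $J$,

$$\max_{i\in J}\max_{I_i}|\eta|\le(q(J)+\varepsilon)D \tag{10}$$

with probability at least $1-\exp(-\sqrt\ell/2)$, once $N$ is large.

Condition on the first sample and suppose that (9) holds. Apply (10) to the set of all indices and to

$$J_1=\{i:\max_{I_i}|v|>\varepsilon D\},\qquad J_2=\{i:\max_{I_i}|v|>(1+4\varepsilon)D\}.$$

Then $\|\eta\|_\infty\le(1+2\varepsilon)D$, so $\widehat J\subset J_1$. Since $\varepsilon D/\delta\to\infty$, (9) gives $q(J_1)\le\sqrt a+o(1)$.

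An index $i\in J_2$ belongs to $\widehat J$ unless $|\eta|>\varepsilon D$ at a fixed maximum point of $|v|$ in $I_i$. This has probability $o(1)$. By Markov's inequality, $|\widehat J|\ge|J_2|/2$ with probability tending to one. Thus

$$q(J_2)-o(1)\le q(\widehat J)\le\sqrt a+o(1). \tag{11}$$

Now take $t\in I_i$. There are three cases.

- If $i\notin J_1$, then $|y(t)|\le(1+3\varepsilon)D$, and the error is at most $\widehat\rho+\varepsilon D$.
- If $i\in J_1$ and $\widehat v(t)=y(t)$, the error is $|\eta(t)|\le(\sqrt a+o(1))D$.
- If $i\in J_1$ and $\widehat v(t)\ne y(t)$, assume by symmetry that $\widehat v(t)=\widehat\rho<y(t)\le(1+3\varepsilon)D$. Then $\widehat v(t)-v(t)\le\eta(t)\le(\sqrt a+o(1))D$. In the other direction, $v(t)\le(1+4\varepsilon+q(J_2))D$. This follows from the definition of $J_2$ when $i\notin J_2$, and from (10) when $i\in J_2$. By (11), $v(t)\le2\widehat\rho+o(D)$, so $v(t)-\widehat v(t)\le\widehat\rho+o(D)$.

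Since $\sqrt a\le(1+\sqrt a)/2$, we conclude from (11) that

$$\|f^\circ-f_\theta\|_\infty\le\Big(\frac{1+\sqrt a}2+o(1)\Big)D$$

with probability tending to one. The loss never exceeds $(1+3\varepsilon)D+\|\eta\|_\infty$, which has second moment $O(D^2)$. The exceptional event therefore contributes $o(D)$ to the risk. $\square$

## 5 The lower bounds

**Proof of the lower bound in Theorem 3.** We show that a signal with a sparse spectrum can imitate nearly $N^{a}$ isolated peaks, where $a=2\alpha-1$. Fix $0<a'<a$ and $0<\omega<1+\sqrt{a'}$, and put $\lambda=\sqrt{2\ell}$. Let $z_1,\dots,z_N$ be independent, equal to each of $\pm\omega\lambda$ with probability $N^{a'-1}/2$, and zero otherwise.

First we check that $z$ cannot be recovered exactly from $z+\xi$. This is the known boundary for exact variable selection; see Butucea, Ndaoud, Stepanova and Tsybakov (2018). With $\phi$ the standard normal density, the Bayes error probability for one coordinate is, for large $N$, at least

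$$\frac12\int\min\{\phi(x),N^{a'-1}\phi(x-\omega\lambda)\}\,dx .$$

Let $x_0=\omega/(1+\sqrt{a'})<1$, and integrate over a unit interval around $x_0\lambda$. On this interval the two functions equal $N^{-x_0^2+o(1)}$ and $N^{-1+a'(1-x_0^2)+o(1)}$. The error probability thus exceeds $N^{-1+c}$ for some $c>0$. By independence, every rule recovers $z$ with probability at most $(1-N^{-1+c})^N\to0$.

The matrix $(\varphi_k(i/N)/\sqrt N)_{i,k}$ is orthogonal. Define $\mu\in\mathbf R^N$ by $f_\mu(i/N)=\sqrt Nz_i$, so that observing $\mu+\xi$ is equivalent to observing $z+\xi$. Each $\mu_k$ is a sum of independent centered terms bounded by $4\sqrt{\ell/N}$, with total variance at most $8\ell N^{a'-1}$. By Bernstein's probability inequality,

$$\max_k|\mu_k|\le\ell^2N^{(a'-1)/2} \tag{12}$$

with probability tending to one.

Put $\gamma=(a-a')/4$, $\tau=N^{-\gamma}$ and $\pi_0=s/(2N)$. Choose an integer $q\ge1$ with $\gamma(q+1)>1$. The right-hand side of (12) is $o(\pi_0\tau)$. Given $z$ satisfying (12), draw the $\theta_k$ independently according to Lemma 4, with means $\mu_k$. For other $z$ put $\theta=0$.

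With probability tending to one, $\theta\in\Sigma_s$ and, by Hoeffding's inequality,

$$\max_i|f_\theta(i/N)-\sqrt Nz_i|\le C\tau\sqrt{N\ell}=o(D). \tag{13}$$

By Lemma 4, the law of $(z,\theta+\xi)$ differs in total variation by at most $o(1)+C_qN\tau^{q+1}=o(1)$ from that of $(z,\mu+\zeta+\xi)$. Here $\zeta$ is independent of $z$ and $\xi$. The second observation is a randomization of $\mu+\xi$. Hence every rule based on $\theta+\xi$ also fails to recover $z$ with probability tending to one.

Given any estimator $\tilde f$, round each $\tilde f(i/N)/\sqrt N$ to the nearest of $0,\pm\omega\lambda$. When this rule fails, $|\tilde f(i/N)-\sqrt Nz_i|\ge\omega D/2$ for some $i$. Together with (13), this gives

$$R(\Sigma_s)\ge(\omega/2-o(1))D .$$

Letting $\omega\uparrow1+\sqrt{a'}$ and then $a'\uparrow a$ completes the proof. $\square$

**Proof of the assertions in Remark 2.** We use the trigonometric system. The estimator $\sum Y_k\varphi_k$ has $r(\theta)\le\sqrt N$ for all $\theta$. On the other hand, Theorem 1 and the case $\alpha=1$ of Theorem 3 give $\sup_\theta\kappa(\theta)\ge c\sqrt{N\ell}$ for every dictionary and large $N$. So the order of the factor in Theorem 2(i) is exact.

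For (6), take $s=\lfloor\sqrt N\rfloor$. We show that for large $N$,

$$R(\Sigma_s)\le C\sqrt{N\log\log N},\qquad\Gamma(\Sigma_s)\ge\sqrt{N\log N}/32 . \tag{14}$$

Apply soft thresholding to the $Y_k$ at the level $t=\sqrt{2\log\ell}$. The support of $\theta$ contributes at most $\sqrt2s(t+1)$ to the risk. The other estimated coefficients are independent and symmetric, with second moments at most $e^{-t^2/2}=1/\ell$. Condition on their absolute values and use Hoeffding's inequality with (3). Their contribution is at most $C\sqrt\ell\sqrt{N/\ell}=C\sqrt N$. This proves the first bound in (14).

For the second, fix a dictionary. Let $x_k=\epsilon_k\sqrt\ell/8$, where the $\epsilon_k$ are independent Bernoulli variables with mean $\pi_0=1/(2\sqrt N)$. For $y\ge0$,

$$\log\mathbf Ee^{y\epsilon_k}\le\pi_0y+4y^2/\ell .$$

Indeed, for $y>\ell/4$ the left-hand side is at most $y\le4y^2/\ell$. For $y\le\ell/4$ it is at most $\pi_0y+\pi_0y^2e^y/2\le\pi_0y+y^2/\ell$.

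Using $\sum_ku_{ik}\le\sqrt N$ and $\ell\le L_i$, we get

$$\log\mathbf E\exp\big(4\sqrt{L_i}\langle u_i,x\rangle\big)\le5L_i/4,\qquad\text{so}\qquad\mathbf P\{\langle u_i,x\rangle>\sqrt{L_i}\}\le e^{-2L_i}\le e^{-L_i}/N .$$

Hence some realization of $x$ satisfies $\langle u_i,x\rangle\le\sqrt{L_i}$ for all $i$ and has between $\sqrt N/4$ and $s$ non-zero coordinates. For $\theta=x$, formula (7) gives $\kappa(\theta)\ge\sqrt{N\ell}/32$. This proves (14). $\square$
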